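# Optimal Exponents for the Hartigan–Wong k-Means Method under Worst-Case Pivoting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long the Hartigan–Wong method for $k$-means clustering can run when the initial clustering and the improving moves are chosen adversarially. First, for all sufficiently large $k$ and all $n\ge 2k$, we construct $n$ points in the plane on which the method can take $(\Omega(k/\log^2k))^{n-k}$ iterations. Since there are at most $(ek)^{n-k}$ clusterings, the worst case in the plane is $k^{(1-o(1))(n-k)}$ as $k\to\infty$, and $n^{(1-o(1))n}$ for the worst choice of $k$.

Second, we consider points perturbed by Gaussian noise of standard deviation $\sigma$. For every $\varepsilon\in(0,1]$ and all sufficiently small $\sigma$, we give planar instances with $O(1/\varepsilon)$ clusters on which the longest run has expected length at least $\sigma^{-2+\varepsilon}$. We also prove an upper bound of $k^{O(kd/\varepsilon)}\operatorname{poly}(n,d)\,\sigma^{-2-\varepsilon}$ in dimension $d$. Hence the exponent $4$ of $1/\sigma$ in the smoothed bound of Manthey and van Rhijn can be lowered to any number above $2$, but to no number below $2$.

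## 1 Introduction

In $k$-means clustering, we partition $n$ points of $\mathbb R^d$ into $k$ clusters so as to minimize the total squared distance from the points to the centroids of their clusters. In practice this is usually done by local search. Lloyd's method [5] repeatedly assigns all points to their nearest centroids. The Hartigan–Wong method [3, 8] moves one point at a time, and may make any move that lowers the objective.

Neither method visits a clustering twice, so counting clusterings bounds their running times. Lloyd's method only visits Voronoi partitions, which gives a bound of $n^{O(kd)}$ [4]. The Hartigan–Wong method is not confined to Voronoi partitions, and counting gives only $k^n/k!$. This is essentially the cost of exhaustive search, and it makes no use of the geometry.

The published lower bounds are far smaller. Adapting Vattani's construction for Lloyd's method [9], Manthey and van Rhijn [7] showed that the Hartigan–Wong method can take $2^{\Omega(n)}$ iterations on the line with $k=\Theta(n)$. They asked what is possible with fewer clusters. Manthey, Morawietz, van Rhijn and Sommer [6] proved that finding a local optimum is PLS-complete for every $k\ge2$ when the dimension is unbounded, and obtained instances on which every pivot rule takes exponential time. Neither construction is shown to exceed $2^{O(n)}$ iterations.

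Our first result is that the counting bound has the right exponent, already in the plane. Let $T(\mathcal X,k)$ be the largest number of iterations the method can take on $\mathcal X$, over all initial clusterings into $k$ nonempty clusters and all choices of improving moves.

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $k$ and all $n\ge2k$, there is a set $\mathcal X\subseteq\mathbb Z^2$ of $n$ distinct points with $O(n\log k)$-bit coordinates and*
$$T(\mathcal X,k)\ge\left(\frac{ck}{\log^2k}\right)^{n-k}.$$

For $n\ge2k$, every instance in every dimension satisfies $T(\mathcal X,k)\le k^n/k!\le(ek)^{n-k}$. So Theorem 1 determines the base of the exponential up to a factor $O(\log^2k)$. It applies to large constant $k$, for which Lloyd's method takes polynomial time in the plane. For $k=\lfloor n/\log n\rfloor$ it gives $n^{(1-o(1))n}$ iterations.

Our second result concerns smoothed analysis. Here an adversary picks $\mathcal Y\subseteq[0,1]^d$, and $\mathcal X$ arises by adding an independent Gaussian of mean $0$ and standard deviation $\sigma\le1$ to every coordinate. Lloyd's method takes expected polynomial time in this model [1]. For the Hartigan–Wong method, Manthey and van Rhijn [7] proved a bound of $k^{12kd}\operatorname{poly}(n,k,d)\,\sigma^{-4}$ for $n\ge4kd$, valid for every pivot rule. Their worst-case instance does not show that any dependence on $\sigma$ is needed in such a bound, since its running time is absorbed by the factor $k^{12kd}$. We determine the right exponent of $1/\sigma$.

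**Theorem 2.** *For every $\varepsilon\in(0,1]$ there are $k=O(1/\varepsilon)$ and $\sigma_0>0$ with the following property. For all $\sigma\le\sigma_0$ and $n\ge76\log_2(1/\sigma)$, there is a set $\mathcal Y\subseteq[0,1]^2$ of $n$ points whose perturbation $\mathcal X$ satisfies $\mathbb E\,T(\mathcal X,k)\ge\sigma^{-2+\varepsilon}$.*

**Theorem 3.** *Let $\varepsilon,\sigma\in(0,1]$ and $2\le k\le n$. For every set $\mathcal Y\subseteq[0,1]^d$ of $n$ points, the perturbation $\mathcal X$ satisfies*
$$\mathbb E\,T(\mathcal X,k)\le k^{O(kd/\varepsilon)}\cdot\operatorname{poly}(n,d)\cdot\sigma^{-2-\varepsilon}.$$

Theorems 1 and 2 come from one construction. The idea of a chain of gadgets in which each restarts the next is taken from [7, 9]. There, a gadget has constantly many states and its own points. Our gadgets have many states, and for Theorem 1 they encode them with points drawn from a common pool. Theorem 3 needs no new idea: we run the argument of [7], which builds on Etscheid and Röglin [2], on longer blocks of moves.

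As with the lower bound in [7], our lower bounds concern one particular sequence of improving moves. They limit every analysis that covers all pivot rules, but they do not show that every pivot rule is slow.

## 2 Preliminaries and Notation

We allow points to coincide, and separate them at the end of each proof. For a finite nonempty $C\subseteq\mathbb R^d$, let $\operatorname{sum}(C)=\sum_{x\in C}x$ and $\operatorname{cm}(C)=\operatorname{sum}(C)/|C|$. The potential of a clustering of $\mathcal X$ is
$$\Phi=\sum_C\sum_{x\in C}\|x-\operatorname{cm}(C)\|^2=\sum_{x\in\mathcal X}\|x\|^2-F,\qquad\text{where }F=\sum_C\frac{\|\operatorname{sum}(C)\|^2}{|C|}.$$
The *gain* of a move is the decrease of $\Phi$, or equivalently the increase of $F$. A move is *improving* if its gain is positive. A move that empties a cluster is never improving.

For $\ell\ge1$, put $\kappa_\ell=\sqrt{\ell/(\ell+1)}\in[\frac12,1]$, and define
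$$\delta(x,C)=\kappa_{|C|}\,\|x-\operatorname{cm}(C)\|.$$

**Lemma 4** (Telgarsky and Vattani [8]). *Let $S$ and $S'$ be disjoint nonempty sets that do not contain $x$. Moving $x$ from $S\cup\{x\}$ to $S'$ has gain $\delta(x,S)^2-\delta(x,S')^2$.*

We call $\delta(x,S)$ the *old distance* of this move and $\delta(x,S')$ its *new distance*. The old distance minus the new distance is its *margin*. A move is improving exactly when its margin is positive.

**Lemma 5.** *If every point is displaced by at most $\eta$, then the margin of any move changes by at most $4\eta$.*

*Proof.* Every centroid is displaced by at most $\eta$, so each of the two distances changes by at most $2\eta$. ∎

## 3 Worst-Case Lower Bound

We build a counter with $L$ *registers*. A register is a cluster containing two *heavy* points far from the origin and several *light* points near it. The light points encode the value of the register. They come from a pool shared by all registers, which lets each of them carry almost $\log_2k$ bits.

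Among clusters of equal size near the origin, a heavy point prefers one whose sum extends further in its own direction. So we can increase a register by assembling a cluster that encodes a larger value and moving the heavy points there. However, such moves spend their gain at once. We must save part of it, both to reset the less significant registers and to assemble the next clusters.

We save it in *batteries*. A battery is a point whose cost grows with the size of its cluster, because of the factor $\kappa_\ell$. The two heavy points of a register have the same norm. When they are in different clusters of suitable sizes, a point at the origin is nearly indifferent between the two. A small difference in the encoded values then pushes it in the direction we choose, even into the cluster of a battery. This charges the battery.

Finally, we choose the angle between the heavy points so that, up to small terms, they can also share a cluster at no cost. Without this, each register would tie up two copies of its encoding, and the exponent would be halved.

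### 3.1 Formal Construction

Fix integers $K\ge2$ and $N,L\ge1$, and put
$$r=\lceil L/K\rceil,\qquad m=N+4,\qquad R=10K^N.$$
Note that $m\ge5$ and $R\ge4m$. We define an instance $M(K,N,L)$, called the *machine*, with $3L+17$ clusters and
$$n_0=NK(r+11)+14N+8L+105$$
points. Its length scales are
$$\Lambda=5mR,\qquad\zeta=8n_0\Lambda,\qquad\xi=6m^2\zeta,\qquad\lambda=\sqrt{48m^2(2m-1)R},$$
$$\beta_j=\lambda^j\xi^3\quad(0\le j\le L),\qquad\alpha_j=12m\beta_{j-1}^2\quad(1\le j\le L).$$
We have $\lambda\le\sqrt\xi\le\xi/2$, and for $j\ge1$,
$$\beta_j^2=(8m^2-4m)R\,\alpha_j,\qquad\beta_j\le\alpha_j,\qquad\Lambda^2\le\beta_0^2\le\alpha_j.\tag{1}$$
A move is *safe* if its margin is at least $1/\xi$.

Define the unit vectors
$$v=(1,0),\qquad u=\left(\tfrac1{2m},\,-\sqrt{1-\tfrac1{4m^2}}\right).$$
Let $f$ be the vector with $\langle f,u\rangle=1$ and $\langle f,v\rangle=1+1/m$. Its coordinates have absolute values at most $6/5$ and $1$, so $\|f\|\le2$.

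**Light points.** These are the following points, all of norm at most $\Lambda$:

- $3L+12m$ *zeros*, located at the origin;
- for each $0\le i<N$ and $0\le a<K$, $r+5$ copies of the *$f$-digit* $10aK^if$ and six copies of the *$v$-digit* $10aK^iv$;
- the 32 *offsets* $if$ and $iv$, for integers $i$ with $1\le|i|\le8$;
- the points $q=(4mR,-R)$ and $w=(0,2R)$.

A cluster is *light* if all its points are light. A *value* is a multiple of $10$ in $[0,R-10]$. Each value has a unique expansion $x=\sum_{i<N}10a_iK^i$ with $0\le a_i<K$. This gives $N$ $f$-digits with sum $xf$ and $N$ $v$-digits with sum $xv$.

**Registers.** For $1\le j\le L$, the heavy points of register $j$ are $g_j=\alpha_ju$ and $h_j=\alpha_jv$. The register *holds* the value $x$ if there is a cluster consisting of $g_j$, $h_j$, the $f$-digits of $x$, and three zeros. This cluster has $m+1$ points.

**Batteries.** A battery of *height* $\beta\ge\beta_0$ and *slack* $\tau\in[2/\xi,1]$ is a point $b=(0,\beta)$ together with two clusters, its *empty home* and its *full home*. Each home has one point that never moves. We place these points vertically above $b$ so that, without $b$ in the home,
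$$\delta(b,\text{empty home})=\kappa_{m-2}(\beta+2\tau),\qquad\delta(b,\text{full home})=\kappa_{m-1}(\beta-2\tau).$$
The battery is *empty* or *full* when $b$ is in the corresponding home. The machine has batteries $b_0,\dots,b_L$, where $b_j$ has height $\beta_j$ and slack $1$.

**Workshop.** The remaining 15 clusters are eleven *benches*, the *pool*, and three clusters with the following initial contents:

- the *station* contains $p=(0,\xi)$, the point $(0,-R)$, and $m-3$ further points at the origin;
- the *source* contains $m+12$ *sweepers*, all located at $(0,\zeta)$;
- the *sink* contains one point at $(0,\zeta+24)$.

This completes the instance. All its points have norm at most $3\alpha_L$.

The machine is *at rest* if:

- every register holds a value;
- every battery is empty or full, and $b_0$ is full;
- the station, source and sink have their initial contents;
- the benches and the pool are light and contain a zero each.

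The names of the clusters denote roles, and a register will repeatedly trade roles with a bench.

### 3.2 Rearranging the Light Points

We first record how a battery can enter and leave a bench.

**Lemma 6.** *Let $b$ be a battery, and let $C$ be a light cluster with centroid $(c_1,c_2)$. The following moves of $b$ are safe:*

1. *from the empty home to $C$, if $|C|=m-2$ and $c_2=0$;*
2. *from $C\cup\{b\}$ to the full home, if $|C|=m-1$ and $c_2=0$;*
3. *from the full home to $C$, if $|C|=m-1$ and $c_2\ge4$;*
4. *from $C\cup\{b\}$ to the empty home, if $|C|=m-2$ and $c_2\le-4$.*

*Proof.* We have $|c_1|,|c_2|\le\Lambda\le\beta/2$ and $\Lambda^2/\beta\le1/\xi\le\tau$. Hence
$$\beta-c_2\le\|b-\operatorname{cm}(C)\|\le\beta-c_2+\frac{c_1^2}{2(\beta-c_2)}\le\beta-c_2+\tau.$$
The four margins are therefore at least $\kappa_{|C|}$ times $\tau$, $2\tau$, $4-3\tau$ and $4-2\tau$, respectively. Each is at least $\tau/2\ge1/\xi$. ∎

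One charge of $b_0$ pays for an arbitrary rearrangement of the benches and the pool.

**Lemma 7.** *Suppose the machine is at rest. Fix any redistribution of the points in the benches and the pool among these twelve clusters that gives each of them a zero. There is a sequence of safe moves that carries out this redistribution, up to exchanging zeros, and whose only other net effect is to make $b_0$ empty.*

*Proof.* We describe the moves in three phases. Each move has margin at least $1$.

*Opening.* Move $b_0$ to the station. The station has $m-1$ points, and its centroid lies on the vertical axis at height $(\xi-R)/(m-1)\in[4,\beta_0]$. So the margin is at least $2\kappa_{m-1}$.

Next, move $p$ to the source. The rest of the station has its centroid at height $(\beta_0-R)/(m-1)\ge5\xi$. The old distance is thus at least $2\xi$, and the new distance is at most $\xi$.

*Sweeping.* A *sweep* of a light cluster $C$ consists of the following moves.

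1. A sweeper moves from the source to $C$. Because of $p$, the centroid of the rest of the source is at least $(\xi-\zeta)/(m+12)\ge8\zeta$ above the sweeper. The old distance is at least $4\zeta$, and the new distance is at most $\zeta+\Lambda$.
2. Light points of our choice move from $C$ to light clusters of our choice, leaving at least one zero behind. In each move, the centroid of the rest of $C$ has height at least $\zeta/n_0-\Lambda=7\Lambda$. The old distance is at least $3\Lambda$, and the new distance is at most $2\Lambda$.
3. The sweeper moves to the sink. The old distance is at least $(\zeta-\Lambda)/2\ge25$, and the new distance is at most $24$.

We sweep each bench, sending everything except one zero to the pool. Then we sweep the pool, filling the benches as required. This uses twelve sweepers, and $m$ remain in the source.

*Closing.* Move $b_0$ to its empty home. The rest of the station has $m-2$ points and its centroid has height $-R/(m-2)\le-4$, so the margin is at least $2\kappa_{m-2}$.

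Next, return $p$ to the station. Since $\kappa_m-\kappa_{m-2}\ge(\kappa_m^2-\kappa_{m-2}^2)/2\ge1/m^2$, the margin is at least
$$\kappa_m(\xi-\zeta)-\kappa_{m-2}(\xi+R)\ge\xi/m^2-\zeta-R\ge1.$$
Finally, return the sweepers from the sink to the source. Each has old distance at least $\frac12\cdot\frac{24}{12}=1$ and new distance $0$. ∎

### 3.3 Updating a Register

A register can be updated in two ways. A *step* increases its value. A *reset* changes the value arbitrarily and uses up the battery of the register. Both operations restore $b_0$ and can charge one more battery.

**Lemma 8.** *Suppose the machine is at rest and register $j$ holds $x$. Let $y$ be a value, and assume that each pair $(i,a_i)$ occurs in at most $r+1$ of the expansions of $y$ and the $L$ stored values. Assume one of the following:*

- *(step) $y>x$;*
- *(reset) $b_j$ is full.*

*Optionally, let $b$ be an empty battery of height at most $\beta_{j-1}$, which need not belong to the machine.*

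*Then there is a sequence of safe moves after which the machine is at rest, register $j$ holds $y$, and $b$ is full. In a reset, $b_j$ becomes empty. All other registers and batteries end in their original states.*

*Proof.* Write $g,h,\alpha,\beta$ for $g_j,h_j,\alpha_j,\beta_j$. Put $\bar x=x$ in a step and $\bar x=-10$ in a reset. In both cases $y\ge\bar x+10$.

**Preparation.** We fill the eleven benches $A_1,\dots,A_5,B_0,\dots,B_5$ as in Table 1.

| $i$ | size of $A_i$ | light sum of $A_i$ | size of $B_i$ | light sum of $B_i$ | battery in $B_i$ | last move of stage $i$ |
|---|---|---|---|---|---|---|
| 0 | – | – | $m$ | $(x+1)v$ | – | $h$ moves to $B_0$ |
| 1 | $m-1$ | $(x+1)f$ | $m$ | $(x+2)v$ | – | a zero moves from $B_1$ to $A_1$ |
| 2 | $m$ | $(\bar x+4)f$ | $m-1$ | $(\bar x+3)v$ | $b_0$ | a zero moves from $A_2$ to $B_2$ |
| 3 | $m-1$ | $(\bar x+5)f$ | $m$ | $(\bar x+6)v$ | – | a zero moves from $B_3$ to $A_3$ |
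| 4 | $m$ | $(\bar x+8)f$ | $m-1$ | $(\bar x+7)v$ | $b$ | a zero moves from $A_4$ to $B_4$ |
| 5 | $m-1$ | $yf$ | $m$ | $(y-1)v$ | – | $h$ moves to $A_5$ |

*Table 1. The benches before stage 0. Sizes include batteries, and the light sum is the sum of the light points. If no battery $b$ is given, a zero takes its place.*

A reset differs from the table only in row 1. There, $B_1$ consists of $b_j$, $q$, $w$ and $m-3$ zeros, and the last move of stage 1 takes $w$ from $B_1$ to $A_1$.

Every other light sum is formed from the $N$ digits of $x$, $y$ or $0$ and at most one offset, padded with zeros. No offset is needed twice. The registers and $A_5$ use at most $r+1$ copies of each $f$-digit, and $A_1,\dots,A_4$ use at most four more. The benches $B_i$ use at most six copies of each $v$-digit. Each bench receives a zero because $m-2=N+2$, and each bench that will lose a zero receives at least three. Of the $12m$ zeros outside the registers, at least one is left for the pool.

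So Lemma 7 can put the light points in place, leaving $b_0$ empty. Then $b_0$ and $b$ enter their benches by Lemma 6(1). In a reset, $b_j$ enters $B_1$ by Lemma 6(3), since $q+w=(4mR,R)$ and $R\ge4m$.

**The sequence.** Stage 0 is the single move in the table. In stage $i=1,\dots,5$, we move $g$ to $A_i$, then move $h$ to $B_i$, and then make the last move listed.

After stage 5, the benches $B_2$ and $B_4$ have each gained a zero. So $b_0$ and $b$ can move to their full homes by Lemma 6(2). In a reset, the light part of $B_1$ now has $m-2$ points with sum $q$, so $b_j$ can move to its empty home by Lemma 6(4). The cluster $A_5$ is the new register $j$, and the old register becomes a bench. This is the required final state. It remains to show that the moves of stages 0 to 5 are safe.

**A formula for the gain.** Let $s$ be the inner product of $u$ with the sum of the non-heavy points in the cluster of $g$. Let $t$ be the inner product of $v$ with the sum of the non-heavy points in the cluster of $h$. Batteries do not contribute to $t$, as they are orthogonal to $v$. Every clustering during the stages has one of three types, and we define a number $\rho$ for each.

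| type | clusters of $g$ and $h$ | $\rho$ |
|---|---|---|
| joint | one cluster of size $m+1$, with light sum $sf$ | $(2m+1)s$ |
| I | sizes $m$ and $m+1$, respectively | $(m+1)s+mt$ |
| II | sizes $m+1$ and $m$, respectively | $ms+(m+1)t$ |

Let $G=\sum_C\|\operatorname{sum}(C\setminus\{g,h\})\|^2/|C|$. For all three types,
$$m(m+1)F=(2m+1)\alpha^2+2\alpha\rho+m(m+1)G.\tag{2}$$
For types I and II this follows by expanding the squares in $F$. For the joint type we also use
$$\|u+v\|^2=\langle u+v,f\rangle=\frac{2m+1}{m},$$
which is the reason for our choice of $u$ and $f$.

We will show that every move has gain at least $\alpha/(m(m+1))$. This suffices. All points in the two clusters involved have norm at most $\alpha$, so the old and new distances sum to at most $4\alpha$. By Lemma 4, the margin is then at least $1/(4m(m+1))\ge1/\xi$.

**Ordinary moves.** Call a move *ordinary* if neither of its clusters contains $b_j$. Before such a move, each of the two clusters has at least $m-1$ points, and the sum of its non-heavy points has norm at most $\Lambda+\beta_{j-1}\le2\beta_{j-1}$. The terms of $G$ are nonnegative, so $m(m+1)G$ decreases by at most
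$$m(m+1)\cdot\frac{8\beta_{j-1}^2}{m-1}\le12m\beta_{j-1}^2=\alpha.\tag{3}$$
By (2), it is enough to check that $\rho$ increases by at least $1$.

- Stage 0 changes the type from joint to I, and increases $\rho$ by $m(t-s)=m$.
- The last moves of stages 1 and 3, when ordinary, change the type from I to II. They increase $\rho$ by $t-s=1$.
- The last moves of stages 2 and 4 change the type from II to I. They increase $\rho$ by $s-t=1$.
- The last move of stage 5 changes the type from I to joint, and increases $\rho$ by $m(s-t)=m$.
- Every other ordinary move preserves the type and increases $s$ or $t$ by at least $1$.

The last claim can be read off Table 1, except for the move of $g$ to $A_2$ in a reset. That move raises $s$ from $x+1+\langle u,w\rangle\le(R-9)-R=-9$ to $-6$.

In a step, all moves are ordinary. In a reset, exactly three are not, and we check them in turn.

**The move of $h$ into $B_1$.** The type is I, and $t$ rises from $x+1\le R$ to $4mR$. The term of $B_0$ in $G$ does not decrease. The non-heavy points of $B_1$ have sum $(4mR,\beta+R)$, and its size grows from $m$ to $m+1$. By (1) and (2), the gain $\Delta$ satisfies
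$$\begin{aligned}m(m+1)\Delta&\ge2\alpha m(4mR-R)-(4mR)^2-(\beta+R)^2\\&=2mR\alpha-2\beta R-(16m^2+1)R^2\\&\ge\alpha(2mR-2R-1)\ge\alpha.\end{aligned}$$

**The move of $w$.** The type changes from I to II. Since $\langle v,w\rangle=0$, the increase of $\rho$ is
$$t-s+m\langle u,w\rangle\ge4mR-R-2mR\ge1.$$
The term of $B_1$ in $G$ changes by
$$\frac{(4mR)^2+(\beta-R)^2}{m}-\frac{(4mR)^2+(\beta+R)^2}{m+1},$$
which is nonnegative because $\beta\ge(4m+2)R$. The decrease in the term of $A_1$ is covered by (3). Hence $m(m+1)\Delta\ge\alpha$.

**The move of $h$ from $B_1$ to $B_2$.** The type is II, and $t$ falls from $4mR$ to $-7$. The non-heavy points of $B_1$ and $B_2$ have sums $(4mR,\beta-R)$ and $(-7,\beta_0)$. The sizes of these clusters change from $m$ and $m-1$ to $m-1$ and $m$. By (1) and (2),
$$\begin{aligned}m(m-1)\Delta&=-2\alpha(m-1)(4mR+7)+(4mR)^2+(\beta-R)^2-49-\beta_0^2\\&\ge4mR\alpha-14m\alpha-2\beta R-\beta_0^2\\&\ge\alpha(4mR-14m-2R-1)\ge\alpha.\end{aligned}$$
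Thus all moves are safe. ∎

### 3.4 Counting the Iterations

We now run the counter through those states that use the digits evenly.

**Lemma 9.** *If $L=rK$, then $M(K,N,L)$ admits a sequence of at least $(K!)^{rN}$ safe moves.*

*Proof.* Divide the registers into $r$ groups of $K$ consecutive registers. Call a tuple $(x_L,\dots,x_1)$ of values *balanced* if, for every group and every position $i<N$, the coefficients $a_i$ of the values in that group form a permutation of $\{0,\dots,K-1\}$. There are $(K!)^{rN}$ balanced tuples. We visit all of them in lexicographic order.

Start at rest with the first balanced tuple and with $b_1,\dots,b_L$ empty. To pass from $(x_L,\dots,x_1)$ to its successor $(y_L,\dots,y_1)$, let $j$ be the largest index at which they differ. Then $y_j>x_j$. We perform a step on register $j$, followed by resets on registers $j-1,\dots,1$. Each operation on a register $i\ge2$ charges $b_{i-1}$, which the next reset uses. At the end, $b_1,\dots,b_L$ are empty again.

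It remains to check the assumption of Lemma 8 on the expansions. When register $i$ is updated, every group not containing $i$ holds only old values or only new values. Such a group uses each digit once. The group containing $i$, together with $y_i$, uses each digit at most twice. The total is at most $r+1$.

There are $(K!)^{rN}-1\ge1$ transitions, each with at least two moves. ∎

*Proof of Theorem 1.* Put $r=\lceil\log_2k\rceil$, $K=\lfloor k/r^2\rfloor$ and $L=rK\le k/r$. Let $N$ be the largest integer with
$$n_0=N(L+11K+14)+8L+105\le n-k.$$
For large $k$ we have $K\ge2$, $N\ge1$ and $3L+17<k$. Since $11K+14\le18L/r$ and $L\le(n-k)/r$, we also have $NL\ge(1-O(1/r))(n-k)$.

Take $M(K,N,L)$ and add $n-n_0\ge k$ points at the origin. Distribute them over $k-3L-17$ additional nonempty clusters, which no move touches. Lemma 9 gives a sequence of safe moves of length at least
$$(K!)^{rN}\ge(K/e)^{NL}\ge(K/e)^{n-k}\,k^{-O((n-k)/r)}\ge\left(\frac{ck}{\log^2k}\right)^{n-k},$$
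where we used $k^{1/r}\le2$.

Scale the instance by $5n\xi$, so that all margins are at least $5n$. Move the points to distinct integer points, displacing each by at most $n$. By Lemma 5, all moves remain improving. The coordinates are $O(n\xi\alpha_L)$, so their bit length is
$$O(\log n+\log\xi+L\log\lambda)=O(\log n+NL\log K)=O(n\log k).\qquad∎$$

## 4 Smoothed Analysis

### 4.1 The Lower Bound

To withstand noise, we want the ratio between the diameter and the smallest margin to be small. In $M(K,N,L)$, the diameter grows by a factor $\lambda^2$ per register. If every register instead has its own light points and its own workshop, a factor $\lambda\approx\sqrt R$ is enough. Each register still multiplies the number of iterations by $R/10$, which produces the exponent $2$.

*Proof of Theorem 2.* Put $J=\lceil28/\varepsilon\rceil$, $k=20J+1$ and
$$N=\left\lfloor\frac{2\log_2(1/\sigma)}{J+14}\right\rfloor.$$
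We regard $J$ as fixed and take $\sigma$ sufficiently small.

The machine $M(2,N,1)$ has 20 clusters, $38N+113$ points and one register with $2^N$ values. Take $J$ copies of it, numbered $0,\dots,J-1$, each with its own points and clusters. Scale copy $i$ by $\lambda^i$ about the origin. For small $\sigma$, the copies have fewer than $76\log_2(1/\sigma)\le n$ points in total. Put the remaining points at the origin, in one additional cluster.

Measured in the units of copy $i\ge1$, the battery $b_1$ of copy $i-1$ has height $\beta_1/\lambda=\beta_0$ and slack $1/\lambda\ge2/\xi$. It can therefore serve as the battery $b$ when we apply Lemma 8 to copy $i$. The assumption on the expansions always holds, since $L=r=1$.

As in Lemma 9, we visit all $2^{NJ}$ tuples of values in lexicographic order, with copy $J-1$ most significant. Each transition is a step in one copy, followed by resets in all smaller copies. This gives at least $2^{NJ}$ moves, all of margin at least $1/\xi$.

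All points have norm at most $D=3\alpha_1\lambda^{J-1}$. Scale the instance by $1/(2D)$ and translate it into $[0,1]^2$. The margins are now at least $\mu=1/(2D\xi)$. Displace the points within the square by at most $\mu/40$ to make them distinct, and call the result $\mathcal Y$. Its margins are at least $0.9\mu$.

Up to factors polynomial in $N$, the quantities $\lambda$, $\xi$ and $\alpha_1$ equal $2^{N/2}$, $2^N$ and $2^{6N}$. Hence
$$\mu\ge2^{-N(J+13)/2}\,N^{-O(J)}.$$
Since $\sigma\le2^{-N(J+14)/2}$, we have $N\sigma\le\mu/5$ for large $N$.

The perturbation displaces a given point by more than $N\sigma$ with probability $e^{-N^2/2}$. So with probability at least $1/2$, this happens to none of the $O(JN)$ points of the copies. In that case all moves remain improving by Lemma 5. Therefore
$$\mathbb E\,T(\mathcal X,k)\ge2^{NJ-1}\ge2^{-J-1}\sigma^{-2J/(J+14)}\ge\sigma^{-2+\varepsilon}$$
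for small $\sigma$, because $2J/(J+14)>2-\varepsilon$. ∎

### 4.2 The Upper Bound

Following [2, 7], we guess the cluster sums approximately at the start of a block of moves, and then expose the moving points one at a time. The blocks in [7] have $4kd$ moving points. With more moving points, the guess costs less per point.

*Proof of Theorem 3.* Put
$$H=2+\lceil4/\varepsilon\rceil\ge6,\qquad A=Hkd,\qquad\theta=\frac12-\frac1H.$$
Then $1/\theta\le2+\varepsilon\le3$ and $\theta A\ge2$.

Let $D=3nd$, and let $\mathcal E$ be the event that $\mathcal X\subseteq[-D,D]^d$. It fails with probability at most $2nd\,e^{-2n^2d^2}\le k^{-n}$. Its failure therefore contributes at most $1$ to $\mathbb E\,T(\mathcal X,k)$.

A *block* is an improving sequence in which exactly $A$ distinct points move. Let $Z$ be the smallest total gain of a block. Set $Z=\infty$ if there is no block or if $\mathcal E$ fails. For $\eta\in(0,1]$, we bound $\mathbb P(Z\le\eta)$ by a union bound over the following data of a block:

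- the identities of the moving points $x_1,\dots,x_A$, in the order of their first moves (at most $n^A$ choices);
- the number of other points in each cluster (at most $(2n)^k$ choices);
- for each $i$, the clusters of all moving points just before the first move of $x_i$, and the target of that move (at most $k^{A(A+1)}$ choices);
- the initial cluster sums, rounded down to $\eta\mathbb Z^d$ (at most $(3nD/\eta)^{kd}$ choices).

Fix these data. Just before the first move of $x_i$, approximate each cluster sum by its rounded initial value, corrected for the points that have entered or left. These approximations depend only on $x_1,\dots,x_{i-1}$. Let $n_1\ge2$ and $n_2\ge1$ be the sizes of the cluster of $x_i$ and of its target, and let $c,c'$ be their approximate centroids. Define
$$\Delta_i'=\frac{n_1}{n_1-1}\|x_i-c\|^2-\frac{n_2}{n_2+1}\|x_i-c'\|^2.$$

With the true centroids in place of $c$ and $c'$, this is the gain of the move, by Lemma 4. If the data are correct, each centroid is off by at most $\sqrt d\,\eta$. On $\mathcal E$, each squared distance is then off by at most $5dD\eta$. So a block with these data and total gain at most $\eta$ has $|\Delta_i'|\le16dD\eta$ for all $i$.

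Condition on $x_1,\dots,x_{i-1}$ and on all coordinates of $x_i$ but the first. Then $\Delta_i'$ is a quadratic in that coordinate, with leading coefficient $\frac1{n_1-1}+\frac1{n_2+1}\ge\frac1n$. The inequality $|\Delta_i'|\le16dD\eta$ confines the coordinate to a set of measure at most $2\sqrt{32ndD\eta}$. The Gaussian density is at most $1/(2\sigma)$, so this has conditional probability at most $10nd\sqrt\eta/\sigma$.

Multiplying over $i$ and summing over the data gives
$$\mathbb P(Z\le\eta)\le\left(\frac{Q\eta^\theta}{\sigma}\right)^A,\qquad\text{where }Q=180\,k^{A+1}n^5d^2.$$
Let $\eta_0=(\sigma/Q)^{1/\theta}\le1$. For $\eta\le\eta_0$ we obtain $\mathbb P(Z\le\eta)\le(\eta/\eta_0)^2$. Integrating this tail yields $\mathbb E(1/Z)\le2/\eta_0$.

Every improving sequence splits into blocks and a remainder with fewer than $A$ moving points. Each part has at most $k^A$ moves, since no clustering repeats. On $\mathcal E$, the potential is at most $ndD^2$, so there are at most $ndD^2/Z$ blocks. Hence
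$$\mathbb E\,T(\mathcal X,k)\le1+k^A\left(1+2ndD^2Q^3\sigma^{-2-\varepsilon}\right),$$
which has the claimed form. ∎

## 5 Discussion

For arbitrary pivot rules, the worst-case bound $k^n/k!$ and the smoothed factor $\sigma^{-2-\varepsilon}$ both have the best possible exponents, even in the plane. We close with the limits of these results.

**Worst-case construction.** A factor $O(\log^2k)$ separates the bases of the upper and lower bounds. One logarithm pays for the spare digits on the benches, and the other for the points of each register that carry no information. We do not know whether the true base is $\Theta(k)$.

Our construction also uses the second dimension twice: the batteries are orthogonal to $h_j$, and the heavy points meet at a prescribed angle. It does not decide whether $n^{\Omega(n)}$ iterations are possible on the line.

**Size of the coordinates.** The bit length in Theorem 1 is optimal up to a constant factor. For integer points in $[-D,D]^2$, every positive gain is at least $n^{-4}$ by Lemma 4, and the potential is at most $2nD^2$. So there are at most $2n^5D^2$ iterations, and $k^{\Omega(n)}$ iterations require $\Omega(n\log k)$ bits.

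**Smoothed complexity.** In Theorem 2, the number of clusters grows as the exponent approaches $2$. For a particular small $k$, or on the line, a smaller exponent may hold. The theorem also says nothing about whether the factor $k^{O(kd)}$ is needed.

**Pivot rules.** Our sequences pass over many moves of much larger gain, so they give no lower bound for greedy or cyclic implementations. They show that a worst-case guarantee of $k^{\gamma n}$ iterations in the plane, for a constant $\gamma<1$ and all $k$, must rely on the pivot rule or on the initialization.
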